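# Stop Now, Pay Later: The Asymptotic Minimax Trade-off Between Harm and Precision When a Gaussian Experiment Stops One of Many Subgroups

Claude

*Autonomous unpublished manuscript*

## Abstract

An experiment that detects harm in a subgroup can close enrollment for that subgroup and continue for everyone else. The subgroup's data must then both trigger the stop and support the final estimate of the average treatment effect. We determine how far the same data can do both jobs. We assume Gaussian outcomes and $M\to\infty$ equally large candidate subgroups that are disjoint or pairwise independent. We find the minimax mean squared error, with its exact constant, over all estimators and all sequential rules that reliably detect harm by a deadline. An explicit part of the information about the stopped subgroup is lost, and no bias correction or randomization recovers it. When the number of harmed subgroups is unrestricted, the loss equals all the information needed for detection, even under adaptive enrollment. For rare subgroups, the exposure needed to detect harm and the exposure needed to measure it then add. A two-stage design attains these bounds.

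## 1 Introduction

Randomized experiments must protect their participants and also measure a treatment effect. When a treatment harms only part of the population, these duties seem compatible: investigators can stop the harmed subgroup and complete the experiment on the rest. Adam et al. [1] develop a method for detecting such harm early. To estimate the whole-population average treatment effect (ATE) afterwards, they propose upweighting the observations from the stopped subgroup.

Consider a trial that monitors many risk factors, each carried by 10% of patients. Carriers of one factor do badly at an interim analysis and are no longer enrolled. Their estimated effect is exaggerated, because they were chosen for looking harmed. Many methods correct this bias. But can any stopping rule, combined with any correction, deliver the precision that the sample sizes suggest? If not, how many more patients must be exposed to obtain it?

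In this paper, we answer both questions for Gaussian outcomes and $M\to\infty$ equally large subgroups that are disjoint or pairwise independent.

- **The frontier (Thm. 3.2).** Suppose at most $M^\gamma$ subgroups are harmed, with $0<\gamma\le1$. For every deadline that exceeds the earliest feasible one by a constant factor, we find the asymptotic minimax error for the ATE and for the stopped subgroup's effect.
- **Adaptive enrollment (Thm. 3.3).** For $\gamma=1$ and unlimited enrollment elsewhere, choosing whom to enroll does not improve the frontier. For rare subgroups, detecting an effect $\delta$ and estimating it with mean squared error $v\asymp\delta^2/\log M$ takes $(1+o(1))(2\log M/\delta^2+1/v)$ exposures. If data could be reused freely, the larger term alone would suffice.
- **Two further settings (Cor. 3.4, Thm. 3.5).** The same additive law governs selecting the best of $M$ normal populations and estimating its mean. It also applies to each stop when many disjoint groups are stopped.

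Estimation after selection has a long history. Sackrowitz and Samuel-Cahn [17] study Bayes and minimax estimation of a selected mean. Corrections for given selection rules appear in [3, 6, 11, 12, 14], and Kivaranovic and Leeb [13] show that conditional intervals can have infinite expected length. Data splitting [7] avoids the bias. Fithian et al. [10] show that splitting is inadmissible for selective tests, and they introduce the leftover Fisher information after selection. Randomized selection [15, 19, 20] trades selection quality for precision, and Russo and Zou [16] bound the bias by the information that selection uses. Simchi-Levi and Wang [18] characterize, up to constants, a trade-off between regret and estimation in bandits. To our knowledge, no earlier result finds the exact frontier when the selection rule and the estimator are optimized together.

We do not recommend delaying any particular stop. That decision depends on the nature of the harm. Our results give its statistical price.

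## 2 Background and Setup

### 2.1 Randomized Experiment

Participants belong to finitely many covariate strata $g$ with known shares $P(g)$. The treatment effect $\tau(g)$ is arbitrary, and positive values are harmful. One *unit* is a treated and a control participant from the same stratum. Their outcome difference is $\mathcal N(\tau(g),1)$.

We use the usual Brownian model of sequential trials, in which strata arrive in proportion to their shares. After $t$ units have arrived, the cumulative difference in stratum $g$ is
$$tP(g)\tau(g)+W_g(tP(g)),$$
where the $W_g$ are independent standard Brownian motions. Write $\tau_S$ for the average effect in a set $S$ of strata. The sample mean in $S$ over a period of length $t$ is then $\mathcal N(\tau_S,1/(tP(S)))$. The ATE is $\sum_gP(g)\tau(g)$.

There are $M$ candidate subgroups $S_1,\dots,S_M$, each with share $p\le1/2$. We assume
$$P(S_j\cap S_l)=rp\quad(j\ne l),\qquad\text{with } r=0 \text{ or } r=p.$$
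The case $r=0$ describes disjoint groups, such as regions. The case $r=p$ describes pairwise independent risk factors. We write $\tau_j=\tau_{S_j}$ and call candidate $j$ *harmed* if $\tau_j>0$. Let $\Theta_\gamma$ be the set of effect functions with at most $M^\gamma$ harmed candidates. Thus $\Theta_1$ contains every $\tau$.

### 2.2 Early Stopping for Harm

A *design with deadline $m$* monitors the data continuously and may randomize. At some time no later than $m$, it may close enrollment for one candidate $S_J$. We set $J=0$ if it closes none. All other strata continue until time $N\ge m$. At most $pm$ members of the stopped subgroup are therefore exposed to the treatment.

Following the two criteria in [1], we ask that a design avoid unnecessary stops and react to real harm. Fix a minimum effect of interest $\delta>0$. A design is *safe* on $\Theta_\gamma$ if, for all $\tau\in\Theta_\gamma$,
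$$\mathbb P_\tau(J\ge1,\ \tau_J\le0)\le\beta,\qquad\text{and}\qquad \mathbb P_\tau(J=0)\le\beta\ \text{ whenever }\max_j\tau_j\ge\delta. \tag{1}$$

All limits are taken as $M\to\infty$, with $\beta\to0$ and $\log(1/\beta)=o(\log M)$. The strata and the values of $p$, $\delta$ and $N$ may vary arbitrarily with $M$.

### 2.3 Estimation After Stopping

Let $\vartheta_j=(\tau_{S_j},\tau_{S_j^c})^\top$ and $w=(p,1-p)^\top$. We consider two targets of the form $a^\top\vartheta_J$:

- the ATE, with $a=w$;
- the effect in the stopped subgroup, with $a=(1,0)^\top$. Its error is counted as zero when $J=0$.

Let $R_a$ be the infimum, over safe designs and all estimators, of the largest mean squared error on $\Theta_\gamma$. For comparison, if the subgroup were fixed in advance, the reweighted estimator of the ATE would have the *nominal variance* $p/m+(1-p)/N$.

## 3 The Harm–Precision Frontier

We first explain why detection uses up information. We then present a two-stage design and show that it is asymptotically minimax. All proofs are in App. A.

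### 3.1 Motivation

Detection alone imposes a minimum deadline,
$$m^*=\frac{2(1-p)\log M}{p\,\delta^2}.$$

**Proposition 3.1 (Detection takes time $m^*$).** *Every design that is safe on some $\Theta_\gamma$, $\gamma\in(0,1]$, has $m\ge(1-o(1))m^*$.*

For intuition about estimation, take disjoint groups in which strong harms are rare and weak harms are common. Suppose that about $e^{\kappa u^2/2}$ groups have effect near $\delta-u$, for $0\le u\le\delta$. There are enough groups for this when $\kappa=2\log M/\delta^2$.

As a prior, this is a Gaussian density turned upside down. It contributes precision $-\kappa$. After $h$ observations on a group, the posterior precision is therefore $h-\kappa$, unless the effect is near an end of the range. The posterior does not depend on how the group was selected [8].

A safe design cannot use the lower end, because those groups are unharmed. We can also arrange that no group lies near the upper end. Every safe design thus loses $\kappa$ observations, which is the number that detection requires.

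It is known from Tweedie's formula that posterior variances can exceed sampling variances [9]. Here the excess is the same for every choice that a safe design can make.

### 3.2 Method

Let $m=\eta m^*$ with $\eta>1$. The *screen-and-confirm* design has parameters $x\in(\gamma,\eta)$ and a small $\epsilon>0$. Put $k=xm^*$ and $\ell=\sqrt{\gamma/x}$.

**Stage 1: Screen.** Let $A_j$ be the mean in $S_j$ over the period $(0,k]$. Keep the candidates with $A_j\ge(1-\epsilon)\delta$.

**Stage 2: Confirm.** Let $B_j$ be the mean in $S_j$ over $(k,m]$. Among the kept candidates with $B_j\ge(1-\ell-4\epsilon)\delta$, stop the one with the largest $A_j$. If there is none, set $J=0$.

**Estimation.** Estimate $\vartheta_J$ by weighted least squares from three statistics:

1. the whole-population mean over $(0,k]$;
2. the confirmation mean $B_J$;
3. the mean outside $S_J$ over $(k,N]$.

The screening mean $A_J$ enters only through the first statistic. If $J=0$, estimate the ATE as though $J=1$.

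With $c=(1,-1)^\top$, the information matrix of this regression is
$$\begin{aligned}Q(k)&=k\,ww^\top+\operatorname{diag}\big(p(m-k),\,(1-p)(N-k)\big)\\&=\operatorname{diag}\big(pm,\,(1-p)N\big)-p(1-p)k\,cc^\top.\end{aligned}\tag{2}$$
Write $V_a(k)=a^\top Q(k)^{-1}a$. For the ATE,
$$V_w(k)=\left[k+\left(\frac p{m-k}+\frac{1-p}{N-k}\right)^{-1}\right]^{-1}.$$
The nominal variance is $V_w(0)$.

### 3.3 Properties

Define
$$F(x)=x+(\eta-x)\big(1-\sqrt{\gamma/x}\big)^2.$$
On $[\gamma,\eta)$ we have $F'>0$, and $F(\gamma)=\gamma\le1\le F(1)$. Hence $F(x)=1$ has a unique root $x_*\in[\gamma,1]$. For $\gamma=1$, the root is $x_*=1$.

**Theorem 3.2 (Screen-and-confirm attains the exact frontier).** *In the model of Sec. 2, fix $\gamma\in(0,1]$ and $\eta>1$, and let $m=\eta m^*$. For both targets,*
$$R_a=(1+o(1))\,V_a(x_*m^*).$$
*Screen-and-confirm attains this risk when $x\downarrow x_*$ and $\epsilon\downarrow0$ at suitable rates.*

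*Moreover, fix $z>0$. For every safe design and every estimator, the largest probability on $\Theta_\gamma$ that the absolute error exceeds $z\sqrt{V_a(x_*m^*)}$ is at least $2\Phi(-z)-o(1)$. The same design attains this bound.*

By (2), the lost information is exactly what the first $x_*m^*$ units say about the contrast between the stopped subgroup and everyone else. The lower bounds also cover designs that skip arrivals or stop further subgroups, since these only remove data. For fixed $\beta<1/2$, the proof gives them with an extra factor $1-2\beta$.

When $\gamma=1$, the optimal estimator combines stagewise estimates with fixed weights, as is common in flexible trials [5]. Its minimaxity is consistent with the inadmissibility results of [10], because a procedure can be improved at many parameter values without improving its worst case.

Could a design do better by choosing whom to enroll? A *fully adaptive design* has no deadline. At each step it uses the past to choose a stratum $g$ and an amount $\nu>0$, and it observes $\mathcal N(\tau(g),1/\nu)$. After finitely many steps it reports $J$ and an estimate. Trials that enroll whole units are a special case. Let $N_J$ be the total amount enrolled from $S_J$, with $N_0=0$.

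**Theorem 3.3 (Adaptive enrollment does not help).** *Fix $\eta>1$, and put $h^*=pm^*$ and $h=\eta h^*$. Consider fully adaptive designs that are safe on $\Theta_1$ and satisfy $\mathbb E_\tau N_J\le h$ whenever $\max_j\tau_j\ge\delta$. The minimax mean squared errors for $\tau_J$ and for the ATE are, respectively,*
$$\frac{1+o(1)}{h-(1-p)h^*}\qquad\text{and}\qquad\frac{(1+o(1))\,p^2}{h-(1-p)h^*}.$$

The same proof settles the corresponding question in Bechhofer's selection problem [4].

**Corollary 3.4 (Selection and estimation costs add).** *Sample adaptively from $M$ unit-variance normal populations. Require that the selected population satisfy $\mathbb P_\tau(\tau_J\ge\max_j\tau_j-\delta)\ge1-\beta$ and $\mathbb E_\tau N_J\le h$ for all $\tau$, where $h=2\eta\log M/\delta^2$ and $\eta>1$ is fixed. The minimax mean squared error for $\tau_J$ is*
$$\frac{1+o(1)}{h-2\log M/\delta^2},$$
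*and data splitting attains it.*

Investigators may want to protect every seriously harmed group. For disjoint groups, each stop then has the same price.

**Theorem 3.5 (The loss recurs at every stop).** *Let the candidates be disjoint, and let $m=\eta m^*$ with $\eta>1$ fixed. Consider designs that stop a set $\hat S$ of candidates by time $m$. For all $\tau$, require that the expected number of unharmed candidates in $\hat S$ be at most $\beta$, and that each candidate with $\tau_j\ge\delta$ be in $\hat S$ with probability at least $1-\beta$. Then every estimator of the ATE satisfies*
$$\sup_\tau\frac{\mathrm{MSE}_\tau}{\max(1,\mathbb E_\tau|\hat S|)}\ge(1-o(1))\frac p{m-m^*}.$$
*Conversely, one such design has an unbiased estimator for which, uniformly in $\tau$,*
$$\mathrm{MSE}_\tau\le(1+o(1))\left(\frac{p\,\mathbb E_\tau|\hat S|}{m-m^*}+\frac1{N-m^*}\right).$$

### 3.4 Choosing the Deadline

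Tab. 1 shows that the loss is substantial even when a small fraction of the candidates can be harmed. For fixed $\eta$, it vanishes as $\gamma\downarrow0$.

**Table 1.** The fraction $x_*$ of the detection information that is lost.

| | $\gamma=0.1$ | $\gamma=0.25$ | $\gamma=0.5$ | $\gamma=1$ |
|---|---|---|---|---|
| $\eta=1.25$ | 0.82 | 0.93 | 0.98 | 1 |
| $\eta=2$ | 0.53 | 0.77 | 0.92 | 1 |
| $\eta=4$ | 0.31 | 0.59 | 0.84 | 1 |

The earliest stop is the most expensive. For fixed $\gamma>0$ and fixed $p$, letting $\eta\downarrow1$ gives $x_*\to1$ and $m^*V_w(x_*m^*)\to1$, uniformly in $N$. In this limit the minimax error equals the variance of the interim mean. The rest of the trial, however long, does not improve the worst-case estimate of the ATE.

A modest delay buys a good deal. In our example, take $p=0.1$, $\gamma=1$ and $N/m\to\infty$. A deadline of $1.1m^*$ halves the interim variance $1/m^*$, although the error is still 5.5 times the nominal variance. Reaching $p/m^*$, the nominal variance at the earliest stop, requires $m=(2-p)m^*$. That means exposing 90% more members of the subgroup.

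## 4 Discussion and Limitations

We have found the asymptotic minimax trade-off between exposure in a stopped subgroup and the precision of the final estimate. The results have three main limitations. First, they are limits in $M$ under Gaussian outcomes with known variance, and convergence may be slow. Second, they concern the worst case, in which strongly harmed subgroups are accompanied by many weakly harmed ones. Our design needs an upper bound on $\gamma$, although $\gamma=1$ is always valid. Third, we do not cover families with more complicated overlaps, such as all decision trees of a given depth. The frontier for such families remains open.

## A Proofs

By Brownian scaling we take $\delta=1$. Put $L=\log M$, so that $pm^*=2(1-p)L$ and $m^*\ge2L$. If $r=0$, then $p\le1/M$. Thus $(1-r)/(1-p)=1+o(1)$ in both cases.

Define $\phi_j=(\mathbf 1_{S_j}-r)/(1-r)$. Its average is 1 on $S_j$ and 0 on every other candidate.

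The matrix $Q(k)$ is affine and decreasing in $k$, and $Q(m)\succeq0$. Therefore
$$V_a(k)\le V_a(k')\le\frac{m-k}{m-k'}\,V_a(k)\qquad(0\le k\le k'<m).\tag{3}$$

We use the following case of Anderson's inequality [2]. If $Z$ is a centered Gaussian and $\psi(t)$ is nondecreasing in $|t|$, then $\mathbb E\psi(Z+t)\ge\mathbb E\psi(Z)$ for all $t$. Applied to truncated squares, it shows that a law within $o(1)$ in total variation of a Gaussian with variance $v$ has variance at least $(1-o(1))v$.

### A.1 Proof of Prop. 3.1: Detection takes time $m^*$

Under $\tau\equiv0$, some $j\ge1$ has $\mathbb P(J=j)\le1/M$. Under $\tau=\phi_j$, condition (1) gives $\mathbb P(J=j)\ge1-2\beta$. For the data up to time $m$, the Kullback–Leibler divergence of the second law from the first is
$$\frac m2\,\mathbb E_P\phi_j^2\le\frac{mp}{2(1-p)}=\frac m{m^*}L.$$
By data processing, it is at least $(1-2\beta)L-\log2$. ∎

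### A.2 Proof of Thm. 3.2: Upper bound

Fix $x\in(x_*,\eta)$. Then $\ell<1$ and $F(x)>1$. Choose $\epsilon>0$ so that $1-\ell-5\epsilon>0$ and
$$x(1-2\epsilon)^2+(\eta-x)(1-\ell-5\epsilon)^2>1.\tag{4}$$

Over a period of length $tm^*$, the errors of the $M$ subgroup means have pairwise correlation $r$. We may write each as a common Gaussian term of variance $O(1/L)$ plus an independent individual term of variance $(1+o(1))/(2tL)$. An individual term exceeds $u>0$ with probability at most $M^{-tu^2(1-o(1))}$.

**Selection.** Let $J_0$ be the harmed candidate with the largest $A_j$ if it passes the screen. Otherwise let $J_0=0$. For fixed $\tau$, this index depends only on Stage 1.

Each of the following events fails with probability $O(M^{-c_0})$, for some $c_0>0$ and uniformly on $\Theta_\gamma$.

1. Both common terms are at most $\epsilon$ in absolute value.
2. No unharmed candidate passes both stages. On event 1, passing requires individual terms of at least $1-2\epsilon$ and $1-\ell-5\epsilon$. Now use independence of the stages, (4), and a union bound.
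3. Every harmed candidate has a Stage 1 individual term of at most $\ell+\epsilon$. This is a union bound over at most $M^\gamma$ candidates, with $x\ell^2=\gamma$.
4. If $J_0\ge1$, then $B_{J_0}\ge\tau_{J_0}-\epsilon$. This holds because Stage 2 is independent of $J_0$.

On these events, $J_0\ge1$ implies $\tau_{J_0}\ge1-\ell-3\epsilon$, so $J_0$ passes confirmation. Hence
$$\mathbb P_\tau(J\ne J_0)=O(M^{-c_0}).$$
If some $\tau_j\ge1$, then that candidate fails the screen with probability $O(M^{-c_0})$, after decreasing $c_0$. Since $\log(1/\beta)=o(L)$, the design is safe for large $M$.

**Estimation.** Let $E_j$ be the error of the least squares estimate of $a^\top\vartheta_j$ for a fixed index $j$, and put $E_0=E_1$. Each $E_j$ is $\mathcal N(0,V_a(k))$.

We can write $E_j=\zeta+E_j'$. Here $\zeta$ is a fixed multiple of the error of the Stage 1 population mean, and it is the same for every $j$. The term $E_j'$ is a centered Gaussian that is independent of Stage 1, and its variance does not depend on $j$. Thus $E_{J_0}$ is exactly $\mathcal N(0,V_a(k))$. Also,
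$$\mathbb E[E_J^2;\,J\ne J_0]\le\Big(\mathbb E\max_jE_j^4\Big)^{1/2}\,\mathbb P(J\ne J_0)^{1/2}=O(LM^{-c_0/2})\,V_a(k).$$
This proves both upper bounds with $x$ in place of $x_*$. By (3), a diagonal choice of $x\downarrow x_*$ and $\epsilon$ completes the proof. ∎

### A.3 The least favorable prior

Fix $x<x_*$ close enough to $x_*$ that $F(x)<1$. This is possible because $F'(x_*)>0$. For a small fixed $\epsilon>0$, put
$$\ell=\sqrt{\gamma/x},\qquad b=1+4\epsilon,\qquad I=[b-\ell,\,b],\qquad\kappa=2xL,\qquad\omega=\sqrt L.$$

Let $\pi$ have a continuous part, which we call the *slab*, with density
$$f(\theta)=M^{-1-4x\epsilon^2}\exp\{\kappa(b-\theta)^2/2\},\qquad\theta\in I.$$
Its mass is at most $\ell M^{\gamma-1-4x\epsilon^2}=o(1)$. Put the remaining mass in an atom at $-\epsilon$.

Draw $\theta_1,\dots,\theta_M\sim\pi$ and $\mu\sim\mathcal N(0,1/\omega)$ independently, and set
$$\tau=\mu+\sum_j\theta_j\phi_j,\qquad\text{so that}\qquad\tau_j=\mu+\theta_j.$$

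The expected numbers of draws in three regions are:

- $o(M^\gamma)$ in the slab;
- at most $\epsilon M^{-3x\epsilon^2}\to0$ in $[b-\epsilon,b]$;
- at least $\frac\epsilon2M^{9x\epsilon^2/4}\to\infty$ in $[b-3\epsilon,\,b-5\epsilon/2]$.

These counts are binomial. Hence, with probability $1-o(1)$,
$$|\mu|\le\epsilon,\qquad\tau\in\Theta_\gamma,\qquad1+\epsilon\le\max_j\theta_j<b-\epsilon.\tag{5}$$
In particular, $\max_j\tau_j\ge1$. By (1), every safe design satisfies
$$\mathbb P(J\ge1,\ -\epsilon<\theta_J<b-\epsilon)\ge1-2\beta-o(1).\tag{6}$$

Given $\theta_{-j}$, the unknown part $\mu+\theta_j\phi_j$ of $\tau$ takes one value $u$ on $S_j$ and one value $v$ on its complement. They satisfy
$$\theta_j=(1-r)(u-v),\qquad\mu=ru+(1-r)v.\tag{7}$$
The vector $\vartheta_j$ equals $(u,v)^\top$ plus a function of $\theta_{-j}$.

**Lemma A.1 (Truncation matters only at the ends).** *Condition a Gaussian law of precision at least $c_1L$ on $I$, where $c_1>0$ is fixed.*

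*(a) If its center is in $I$ and at least $\epsilon/2$ from both ends, conditioning changes the law by $o(1)$ in total variation.*

*(b) Otherwise, the conditioned law gives mass $1-o(1)$ to the points within $\epsilon$ of the nearer end.*

*Both bounds are uniform in the center and the precision.*

*Proof.* Part (a) is a Gaussian tail bound. So is part (b) when the center is in $I$ and exactly $\epsilon/2$ from an end. The conditioned laws have monotone likelihood ratio in the center, so moving the center outward only increases the mass near that end. ∎

### A.4 Proof of Thm. 3.2: Lower bound

Use the prior of App. A.3. Let $\mathcal H$ contain the design's randomization, all data up to time $m$ (including any that the design did not collect), and $\theta_{-J}$. The event $\{J=j\}$ is determined by the data and the randomization. On that event, the posterior of $(\mu,\theta_j)$ is therefore the usual one for the fixed index $j$.

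**Step 1: The posterior of the stopped subgroup.** After $\mu$ is integrated out, the likelihood of $\theta=\theta_J$ is Gaussian with precision
$$m\,\mathbb E_P\phi_J^2-\frac{(m\,\mathbb E_P\phi_J)^2}{m+\omega}=:2\eta'L.$$
If $r=p$, then $\mathbb E_P\phi_J=0$ and $\eta'=\eta$. If $r=0$, then $\eta'=\eta+O(1/M)$.

So the posterior is proportional to $M^{-\eta'(\theta-y)^2}\pi(d\theta)$ for some $\mathcal H$-measurable $y$. Define $\bar\theta$ by $\eta'y=xb+(\eta'-x)\bar\theta$. Expanding the squares gives
$$x(b-\theta)^2-\eta'(\theta-y)^2+\eta'y^2=xb^2+(\eta'-x)\bar\theta^2-(\eta'-x)(\theta-\bar\theta)^2.\tag{8}$$
On the slab, the posterior is thus a truncated Gaussian with center $\bar\theta$ and precision $2(\eta'-x)L$.

**Step 2: The center avoids the lower end.** The posterior odds of $\{\theta>-\epsilon\}$ against the atom increase with $y$, and hence with $\bar\theta$. At $\bar\theta=b-\ell+\epsilon$, identity (8) bounds these odds by
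$$2\ell\,M^{-1+xb^2+(\eta'-x)\bar\theta^2+\eta'(2\epsilon y+\epsilon^2)}=M^{F(x)-1+O(\epsilon)+o(1)}.$$
Because $F(x)<1$, this tends to zero if $\epsilon$ is small enough. Therefore
$$\mathbb P(J\ge1,\ \theta_J>-\epsilon,\ \bar\theta\le b-\ell+\epsilon)=o(1).$$

**Step 3: The center avoids the upper end.** By Lem. A.1(b) and (5),
$$\mathbb P(J\ge1,\ \theta_J\text{ is from the slab},\ \bar\theta>b-\epsilon/2)\le(1+o(1))\,\mathbb P\Big(\max_j\theta_j\ge b-\epsilon\Big)=o(1).$$

Let $\mathcal E$ be the event that $J\ge1$, that $\theta_J$ is from the slab, and that $b-\ell+\epsilon<\bar\theta\le b-\epsilon/2$. Steps 2 and 3 and (6) give
$$\mathbb P(\mathcal E)\ge1-2\beta-o(1).$$

**Step 4: The remaining problem is Gaussian.** Also reveal whether $\theta_J$ is from the slab, so that $\mathcal E$ is observed. On $\mathcal E$, Lem. A.1(a) lets us remove the truncation at a cost of $o(1)$ in total variation. Given $\theta_J$, the variable $\mu$ and the later data are generated by the same Gaussian kernel with or without truncation. Their joint law with $\theta_J$ therefore also changes by $o(1)$.

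In the untruncated model, condition on the data outside $S_J$ up to time $N$. By (7) and (2), the posterior of $(u,v)$ is Gaussian with precision
$$\operatorname{diag}(pm,(1-p)N)-\kappa(1-r)^2cc^\top+\omega\,dd^\top=Q(k')+\omega\,dd^\top.$$
Here $d=(r,1-r)^\top$ and
$$k'=xm^*\frac{(1-r)^2}{(1-p)^2}=(1+o(1))\,xm^*.$$
The first form in (2) gives $d^\top Q(k')^{-1}d\le3/(m-k')=O(1/L)$. Hence $\omega\,dd^\top\preceq o(1)\,Q(k')$. By (3), the posterior variance of the target is $(1+o(1))V_a(xm^*)$.

Let $\psi(t)$ be $\min(t^2,C)$ or $\mathbf 1\{|t|>z\}$. By Anderson's inequality, the error of any estimator satisfies
$$\mathbb E\,\psi\!\left(\frac{\text{error}}{\sqrt{V_a(xm^*)}}\right)\ge(1-2\beta)\,\mathbb E\psi(Z)-o(1),\qquad Z\sim\mathcal N(0,1).$$
Since $\psi$ is bounded and $\mathbb P(\tau\notin\Theta_\gamma)=o(1)$, the same bound holds for the supremum over $\Theta_\gamma$. Let $C\to\infty$ and $x\uparrow x_*$, and use (3). ∎

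### A.5 Proof of Thm. 3.3: Adaptive enrollment does not help

For the upper bounds, apply Thm. 3.2 with $\gamma=1$, $m=h/p$ and $N$ sufficiently large. As $N\to\infty$, $Q(m^*)^{-1}$ tends to $\operatorname{diag}\big(1/(h-(1-p)h^*),\,0\big)$.

For the lower bounds, use the prior with $\gamma=1$ and $x<1$. Take $\epsilon$ small enough that $b-\ell+\epsilon<-\epsilon$. Let $I_\epsilon$ be the set of points of $I$ within $\epsilon$ of an end. By (6), which holds for adaptive designs too,
$$\mathbb P(J\ge1,\ \theta_J\text{ is from the slab},\ \theta_J\notin I_\epsilon)\to1.\tag{9}$$

Reveal $\theta_{-J}$, the outside value $v$, and whether $\theta_J$ is from the slab. The design's choices contribute likelihood factors that do not depend on $\tau$. By (7), the posterior log density of $\theta_J$ on the slab is quadratic, with second derivative $-G/(1-r)^2$, where
$$G=N_J+\omega r^2-\kappa(1-r)^2.$$

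If $G\le0$, this density is convex. Its maximum on the closure of $I\setminus I_\epsilon$ is then at an endpoint, and it is at least that large on the adjacent piece of $I_\epsilon$. So $I_\epsilon$ has posterior mass at least $\epsilon/\ell$. By (9), it follows that $G>0$ with probability tending to one.

Now give the estimator a further amount $\epsilon L$ of data from $S_J$. On $\{G>0\}$, the slab posterior is a truncated Gaussian of precision at least $\epsilon L$. By (9) and Markov's inequality, its mass on $I_\epsilon$ still tends to zero in probability.

Lem. A.1 then gives an observed event $\mathcal E\subseteq\{J\ge1,\ G>0\}$, with $\mathbb P(\mathcal E)\to1$, on which the posterior variance of $u=\tau_J$ is at least $(1-o(1))/(G+\epsilon L)$.

Let $\mathcal E'=\mathcal E\cap\{\max_j\tau_j\ge1\}$. Then $\mathbb P(\mathcal E')\to1$ and $\mathbb E[N_J;\mathcal E']\le h$. By the Cauchy–Schwarz inequality, the Bayes risk is at least
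$$(1-o(1))\frac{\mathbb P(\mathcal E')^2}{\mathbb E[G+\epsilon L;\,\mathcal E']}\ge\frac{1-o(1)}{h-x(1-p)h^*+\epsilon L+o(L)}.$$
Since $h-(1-p)h^*\ge(\eta-1)L$, we may let $\epsilon\downarrow0$ and $x\uparrow1$. Finally, the ATE equals $pu$ plus a revealed quantity, which gives the second bound. ∎

### A.6 Proof of Cor. 3.4: Selection and estimation costs add

Take $r=0$ and $p=1/M$, so that $h=(\eta+o(1))h^*$. App. A.5 used safety only through (6). Here, (5) and the selection guarantee give $\theta_J\ge\max_j\theta_j-1\ge\epsilon$ with probability $1-o(1)$. So (6) holds, and the lower bound follows.

For the upper bound, fix $x\in(1,\eta)$. Sample an amount $2xL$ from each population and select the largest mean. Choose $\epsilon\in(0,1)$ with $x(1-\epsilon)^2>1$. Except with probability $O(M^{-c_0})$, all errors are below $1-\epsilon$ and the best population's error is above $-\epsilon$. The selection guarantee then holds. A fresh amount $h-2xL$ from population $J$ gives mean squared error $1/(h-2xL)$. Let $x\downarrow1$ slowly. ∎

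### A.7 Proof of Thm. 3.5: The loss recurs at every stop

Use the prior of App. A.5, but with $\mu=0$. Reveal all data up to time $m$ and the effects of all unstopped candidates. The effects of the stopped candidates are then conditionally independent. Each has a posterior made of the atom and a truncated Gaussian of precision $pm-\kappa$.

Call an effect *extreme* if it is at the atom or in $I_\epsilon$. A candidate with an extreme effect is either unharmed or has $\theta_j\ge b-\epsilon$. The expected number of stopped candidates with extreme effects is therefore at most
$$\rho=\beta+\epsilon M^{-3x\epsilon^2}=o(1).$$

By Markov's inequality, the expected number of stopped candidates whose posterior probability of being extreme exceeds $\sqrt\rho$ is at most $\sqrt\rho$. By Lem. A.1, every other stopped candidate has posterior variance at least $(1-o(1))/(pm-\kappa)$. The Bayes risk for the ATE is thus at least
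$$(1-o(1))\,\frac{p^2\,(\mathbb E|\hat S|-\sqrt\rho)}{pm-\kappa}.$$

By (5) and the protection requirement, $\mathbb P(\hat S=\emptyset)=o(1)$. Hence $\mathbb E|\hat S|\ge1-o(1)$, and the prior mean of $\max(1,\mathbb E_\tau|\hat S|)$ is at most $\mathbb E|\hat S|+o(1)$. Since $\kappa\ge xpm^*$, letting $x\uparrow1$ proves the lower bound.

For the upper bound, take $x\in(1,\eta)$, $k=xm^*$, and $\epsilon\in(0,1)$ with $x(1-\epsilon)^2>1$. At time $m$, stop every candidate with $A_j\ge1-\epsilon$. Gaussian tail bounds give both requirements for large $M$.

Estimate the ATE by the stratified mean of the data collected after time $k$. Given Stage 1, this estimator is unbiased with variance
$$\frac{p|\hat S|}{m-k}+\frac{1-p|\hat S|}{N-k}.$$
Take expectations and let $x\downarrow1$ slowly. ∎
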